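# A Short Proof of the Discretization Complexity of Consistency Models under Variance Exploding Forward Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model is trained on a grid of $K$ noise levels and then generates a sample with one network evaluation. The paper *The Discretization Complexity Analysis of Consistency Models under Variance Exploding Forward Process*, cited below as [DCA], bounds the resulting Wasserstein error on the EDM grid with exponent $a$. It deduces that $K=O(\epsilon^{-4-3/(2a)})$ levels give accuracy $\epsilon$. We give a self-contained proof of about one page. Its main step is to differentiate, once, the statement that the velocity of the probability flow is the posterior mean of the noise. Hölder's inequality and two telescoping sums do the rest. Changing the Hölder exponents improves the complexity to $O(\epsilon^{-2-3/(2a)})$ under the same assumptions.

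## 1 Introduction

Diffusion models turn noise into data by integrating a differential equation over many steps. Consistency models (Song et al., 2023) learn the solution map of that equation instead. In consistency distillation, a pre-trained score moves a noisy sample one step down a grid of noise levels, and the model is trained to give the same output before and after the move. The discretization complexity is the number of levels needed for an accurate output.

Theorem 1 of [DCA] bounds this number for the variance exploding process and the grid of Karras et al. (2022). Its proof has two laborious parts.

- **The error of one step.** Grönwall's inequality reduces this error to an increment of the score. The increment is then handled by a time-to-space comparison, a sub-exponential Hessian bound, a fourth-order tensor computation and a $\chi^2$ change of measure (Lemmas 2, 4, 5 and 6 there).
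- **The sum over the grid.** The step sizes are replaced by asymptotic equivalents, and the resulting power sums are compared with integrals.

This leads to the question:

*How much of this machinery does the theorem need?*

We show that all of it can be removed.

**Theorem 1** (Informal). *For data of diameter $R$ in $\mathbb R^d$, under the accuracy and Lipschitz assumptions of [DCA], a training grid with*
$$K=O\Big(R^{4+\frac3{2a}}\,d^{3+\frac1{2a}}\big/\epsilon^{4+\frac3{2a}}\Big)$$
*steps gives one-step generation error $O(\epsilon)$ in $W_2$.*

Table 1 compares our proof with the original and with the shortest alternative we can assemble from the literature. That alternative inserts the local error bound of Brosse and Dalalyan (2026) into the argument of Lyu et al. (2024). We have not seen it written out.

Table 1: Ingredients of the three routes. Here $\rho$ is the logarithm of the ratio of adjacent noise levels.

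| | [DCA] | Via Brosse and Dalalyan | This paper |
|---|---|---|---|
| What is differentiated | The score, in space | The velocity field, in time and space | One integral identity, along a trajectory |
| Probabilistic input | Hessian tails, tensor moments, change of measure | An $L^2$ bound on the acceleration field | The fourth moment of a Gaussian vector |
| Passage to one step | Grönwall's inequality | Second-order expansion | Triangle inequality |
| Where the needed estimate follows | $\rho\lesssim1/d$ | $\rho\lesssim1/d$, with a separate speed bound beyond | Every $\rho$ |

In summary:

- We prove the theorem from a single lemma (Appendices A and B). The only background fact is that the probability flow has the right marginals, which we also prove (Appendix D).
- We obtain a $1/K$ rate in place of $1/\sqrt K$ as a by-product (Corollary 1).
- We weaken a step-size restriction that [DCA] uses in its proof but omits from its statement, and show that some restriction is necessary (Remark 1).

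## 2 Related Work

**Diffusion models with reverse PFODE.** Given a noisy sample, the posterior law of the noise averages to a standard Gaussian. Chen et al. (2023) use this to bound derivatives of the score without smoothness assumptions, and we rely on the same observation. Jain and Zhang (2025) apply it along the probability flow ODE (PFODE). Beyler and Bach (2025) bound the local Euler error using bounded support.

The closest work to our lemma is Brosse and Dalalyan (2026). They express the acceleration field $\partial_tv+(\nabla v)v$ through conditional moments of the noise and bound its $L^2$ norm by $4\sqrt d(d+3)/t$. Our identity (11) is a formula of the same kind for the same quantity. We claim no priority for it, or for the acceleration bound used in Corollary 1. Gao and Jiao (2026) show that the sharp order is $d^{5/4}/t$, and review related posterior formulas for higher derivatives.

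**Consistency models.** Telescoping the learned map along an exact trajectory goes back to Song et al. (2023). Its $L^2$ form is due to Lyu et al. (2024), and both [DCA] and we use it. The noise-dependent Lipschitz assumption comes from [DCA]; see also Yang et al. (2025) for the same setting. Li et al. (2024) and Dou et al. (2024) treat variance preserving processes. Spagnoletti et al. (2026) study the stability of multi-step sampling.

## 3 Background on Diffusion and Consistency Models

We index everything by the forward time $t$. The reverse time of [DCA] is $T-t$.

### 3.1 The Diffusion Models

**The forward process.** Let $X_0\sim q_0$ have compact support, and let $Z\sim\mathcal N(0,I_d)$ be independent of it. The variance exploding process with $\sigma_t=t$ has marginals $q_t=\mathrm{Law}(X_t)$, where $X_t=X_0+tZ$.

**The reverse process.** Differentiating the Gaussian kernel and applying Bayes' rule gives the PFODE velocity
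$$v_t(x):=-t\nabla\log q_t(x)=\frac{\int\frac{x-y}{t}\,e^{-|x-y|^2/2t^2}\,q_0(\mathrm dy)}{\int e^{-|x-y|^2/2t^2}\,q_0(\mathrm dy)}=\mathbb E[Z\mid X_t=x].\tag{1}$$
Fix $0<\delta<T$, and let $(x_t)_{\delta\le t\le T}$ solve
$$\dot x_t=v_t(x_t),\qquad x_T=X_0+TZ.\tag{2}$$
The trajectories are smooth and $x_t\sim q_t$ for every $t$ (Song et al., 2021; see Lemma 2). By (1) and Jensen's inequality,
$$\|\dot x_t\|_p\le\|Z\|_p\qquad(p\ge1),\tag{3}$$
where $\|U\|_p=(\mathbb E|U|^p)^{1/p}$ and $|\cdot|$ is the Euclidean norm.

### 3.2 The Consistency Models

Take a grid $\delta=t_0<\dots<t_K=T$, and put $h_k=t_k-t_{k-1}$ and $\rho_k=\log(t_k/t_{k-1})$. Freezing a learned score $s_\phi$ over one interval, as in Eq. (3) of [DCA], gives the step
$$S_k(x)=x+\frac{t_k^2-t_{k-1}^2}{2}\,s_\phi(x,t_k).\tag{4}$$
Write $f_k$ for the learned consistency function at noise level $t_k$. Its boundary condition is $f_0=\mathrm{id}$. The generated distribution is $p=\mathrm{Law}(f_K(TZ))$.

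**The stepsize.** For $a\ge1$, the EDM grid spaces the numbers $t_k^{1/a}$ evenly between $\delta^{1/a}$ and $T^{1/a}$:
$$t_k=\delta(1+k\kappa)^a,\qquad\kappa=\frac{(T/\delta)^{1/a}-1}{K}.\tag{5}$$
Eq. (5) of [DCA] prints $\delta$ in place of $\delta^{1/a}$. Our form is the one consistent with its convention $t_0=\delta$ and with its proof.

**Notation.** $L_k$ is the Lipschitz constant of $f_k$. The symbols $\lesssim$ and $O(\cdot)$ hide factors depending only on $a$, as they do in the grid estimates of [DCA].

## 4 Discretization Complexity of Consistency Models

These are the four assumptions of [DCA], written in forward time.

**Assumption 1.** The support of $q_0$ lies in a compact set that contains $0$ and has diameter $R>1$.

**Assumption 2.** $\|s_\phi(X_{t_k},t_k)-\nabla\log q_{t_k}(X_{t_k})\|_2\le\epsilon_{\rm score}/t_k$ for $1\le k\le K$.

**Assumption 3.** $\|f_k(X_{t_k})-f_{k-1}(S_k(X_{t_k}))\|_2\le\epsilon_{\rm cm}h_k$ for $1\le k\le K$.

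**Assumption 4.** $L_k\le R^2/t_k^2$ for $0\le k\le K$.

Assumption 1 gives $|X_0|\le R$. Since $L_0=1$, Assumption 4 gives $\delta\le R$.

**Theorem 1.** *Let Assumptions 1–4 hold on the EDM grid (5), with $\kappa\le1$. Then*
$$W_2(p,q_0)\lesssim\frac{R^3}{T^2}+\frac{R^2d\,(T/\delta)^{\frac1{2a}}}{\sqrt K\,\delta}+\frac{R^2\epsilon_{\rm score}\log(T/\delta)}{\delta}+\epsilon_{\rm cm}T+\sqrt d\,\delta.\tag{6}$$
*In particular, suppose that $T\ge R^{1.5}/\sqrt\epsilon$, $\delta=\epsilon/\sqrt d$, $\epsilon_{\rm cm}\le\epsilon/T$ and $\epsilon_{\rm score}\le\epsilon\delta/(R^2\log(T/\delta))$. Then every $K\ge R^4d^3(T/\delta)^{1/a}/\epsilon^4$ automatically has $\kappa\le1$ and gives $W_2(p,q_0)\lesssim\epsilon$. At $T=R^{1.5}/\sqrt\epsilon$, the number of steps needed is*
$$K=O\Big(R^{4+\frac3{2a}}\,d^{3+\frac1{2a}}\big/\epsilon^{4+\frac3{2a}}\Big).$$

**Remark 1** (The condition $\kappa\le1$). This condition says that $t_1\le2^a\delta$. The proof in [DCA] passes through its Lemma 2, which requires the stronger condition $t_k^2/t_{k-1}^2\le1+1/(2d)$. In that regime our constant in (6) is at most $10\sqrt a$.

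When $\kappa>1$, the right side of (6) already exceeds the diameter $R$. Appendix C nevertheless settles this case. There (6) holds with the extra term $h_1\epsilon_{\rm score}$, and it can be false without that term. For $T=R^{1.5}/\sqrt\epsilon$ and $\delta=\epsilon/\sqrt d$, the extra term is absorbed, so (6) holds for every $K\ge1$.

**Corollary 1.** *In Theorem 1, the second term of (6) can be replaced by $R^2d^{3/2}(T/\delta)^{1/a}/(K\delta)$. With the same parameter choices, the number of steps needed becomes*
$$K=O\Big(R^{2+\frac3{2a}}\,d^{2+\frac1{2a}}\big/\epsilon^{2+\frac3{2a}}\Big).$$

### 4.1 Proof Sketch and Source of the Simplification

**Proof sketch.** Along (2), the values $f_k(x_{t_k})$ lead from $f_K(X_T)$ to $x_\delta$. Each increment is a training error plus $L_{k-1}$ times the error of the step $S_k$. That error is small if the velocity changes little during the step.

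**One differentiation controls the velocity.** For a data point $y$, let $z=(x_t-y)/t$ be the noise that would carry $y$ to $x_t$. The PFODE says exactly that
$$\int(\dot x_t-z)\,e^{-|z|^2/2}\,q_0(\mathrm dy)=0.$$
This equation has no normalizing constant. Differentiating it takes only the product rule, and one of the three resulting terms vanishes by the equation itself. It follows that $t\,\frac{\mathrm d}{\mathrm dt}|\dot x_t-\dot x_u|^2$ is bounded by an average of products of four vectors of Gaussian size. Hölder's inequality then gives $\|\dot x_t-\dot x_u\|_2\le7d\sqrt{\log(t/u)}$. This is the order that (6) requires, and it holds for steps of any length.

The estimate concerns two points on the same ODE trajectory, which is the coupling the theorem needs. Lemmas 5 and 6 of [DCA] concern points joined by an independent Gaussian increment.

**The grid sum telescopes.** The weight $L_{k-1}h_k$ is at most a constant times $R^2(1/t_{k-1}-1/t_k)$. The grid therefore enters only through the largest ratio of adjacent levels.

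## 5 Conclusion

The discretization complexity of [DCA] follows from one differentiated identity, one application of Hölder's inequality and two telescoping sums. The same identity gives a first-order rate in $K$.

**Future work and limitation.** We keep the hypotheses of [DCA], and Assumption 4 is restrictive. It places the output within $L^2$ distance $R^2\sqrt d/T$ of the point $f_K(0)$. For fixed $R$ and a fixed $q_0$ that is not a point mass, the requirements of the complexity statement therefore cannot all hold for arbitrarily small $\epsilon$. The proof of Theorem 1 does not exploit this, and inequality (8) below holds for any Lipschitz constants. It would be useful to know which constants trained models attain.

# Appendix

## A The Analysis of One-Step Generation

**Proof of Theorem 1.** Put $F_k=f_k(x_{t_k})$. Insert $f_{k-1}(S_k(x_{t_k}))$ between $F_k$ and $F_{k-1}$. Since $x_{t_k}\sim q_{t_k}$, Assumption 3 and Lemma 1 below give
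$$\|F_k-F_{k-1}\|_2\le\epsilon_{\rm cm}h_k+L_{k-1}h_k\big(\epsilon_{\rm score}+8d\sqrt{\rho_k}\big).\tag{7}$$
At the top of the grid, $\|f_K(TZ)-F_K\|_2\le L_K\|X_0\|_2\le L_KR$. At the bottom, $F_0\sim q_\delta$ and $W_2(q_\delta,q_0)\le\|\delta Z\|_2=\sqrt d\,\delta$. By the triangle inequality,
$$W_2(p,q_0)\le L_KR+\sum_{k=1}^KL_{k-1}h_k\big(\epsilon_{\rm score}+8d\sqrt{\rho_k}\big)+\epsilon_{\rm cm}T+\sqrt d\,\delta.\tag{8}$$

Assumption 4 gives
$$L_{k-1}h_k\le\frac{t_k}{t_{k-1}}\,R^2\Big(\frac1{t_{k-1}}-\frac1{t_k}\Big).\tag{9}$$
On the grid (5) we have $t_k/t_{k-1}\le(1+\kappa)^a$, and hence $\rho_k\le a\kappa$. Summing (9) yields
$$W_2(p,q_0)\le\frac{R^3}{T^2}+(1+\kappa)^a\,\frac{R^2}{\delta}\Big(1-\frac\delta T\Big)\big(\epsilon_{\rm score}+8d\sqrt{a\kappa}\big)+\epsilon_{\rm cm}T+\sqrt d\,\delta.$$
This implies (6), because $\kappa\le\min\{1,(T/\delta)^{1/a}/K\}$ and $1-\delta/T\le\min\{1,\log(T/\delta)\}$.

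For the stated parameters, $R^4d^3/\epsilon^4=d(R/\delta)^4\ge1$. Thus $K\ge(T/\delta)^{1/a}$ and $\kappa\le1$. Each of the five terms in (6) is then at most $\epsilon$. Substituting $T/\delta=R^{3/2}d^{1/2}\epsilon^{-3/2}$ gives the final count. ∎

## B The Error of One PFODE Step

**Lemma 1.** *Under Assumptions 1 and 2, on any grid,*
$$\|S_k(x_{t_k})-x_{t_{k-1}}\|_2\le h_k\big(\epsilon_{\rm score}+8d\sqrt{\rho_k}\big).$$

**Proof.** Fix a trajectory and put $z_r=z_r(y)=(x_r-y)/r$, so that $\dot z_r=(\dot x_r-z_r)/r$. Let $\pi_r(\mathrm dy)\propto e^{-|z_r|^2/2}q_0(\mathrm dy)$ be the law of $X_0$ given $X_r=x_r$. By (1) and (2),
$$\int(\dot x_r-z_r)\,e^{-|z_r|^2/2}\,\mathrm dq_0=0.\tag{10}$$
The integrand is smooth and $q_0$ has compact support, so we may differentiate in $r$:
$$\int\Big[\ddot x_r-\dot z_r-(\dot x_r-z_r)\langle z_r,\dot z_r\rangle\Big]e^{-|z_r|^2/2}\,\mathrm dq_0=0.$$
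The middle term integrates to zero by (10). Therefore
$$\ddot x_r=\frac1r\int(\dot x_r-z_r)\,\langle z_r,\dot x_r-z_r\rangle\,\mathrm d\pi_r.\tag{11}$$

Now let the trajectory be random and, given it, draw $y$ from $\pi_r$. Then $(y,x_r)$ has the law of $(X_0,X_r)$, so $z_r\sim\mathcal N(0,I_d)$. By (3), $z_r$ and all the velocities have $L^4$ norm at most $M=\|Z\|_4$, where $M^4=d(d+2)\le3d^2$. For $\delta\le u\le t\le T$, (11) and Hölder's inequality give
$$\begin{aligned}\mathbb E|\dot x_t-\dot x_u|^2&=2\,\mathbb E\int_u^t\langle\dot x_r-\dot x_u,\ddot x_r\rangle\,\mathrm dr\\&\le2\int_u^t\mathbb E\Big[|\dot x_r-\dot x_u|\,|z_r|\,|\dot x_r-z_r|^2\Big]\frac{\mathrm dr}{r}\\&\le2\,(2M)\,M\,(2M)^2\log\frac tu\;\le\;49d^2\log\frac tu.\end{aligned}\tag{12}$$

Finally, let $s=t_{k-1}$ and $t=t_k$. By (4) and $\dot x_t=-t\nabla\log q_t(x_t)$,
$$S_k(x_t)-x_s=\frac{t^2-s^2}{2}\big(s_\phi(x_t,t)-\nabla\log q_t(x_t)\big)+\int_s^t\Big[(\dot x_u-\dot x_t)+\Big(1-\frac ut\Big)\dot x_t\Big]\mathrm du.\tag{13}$$
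The first term has $L^2$ norm at most $h_k\epsilon_{\rm score}$ by Assumption 2. Also $1-u/t\le\min\{1,\rho_k\}\le\sqrt{\rho_k}$. So by (12) and (3), the integrand has $L^2$ norm at most $(7d+\sqrt d)\sqrt{\rho_k}\le8d\sqrt{\rho_k}$. ∎

This completes the proof of Theorem 1.

**Proof of Corollary 1.** Jensen's and Hölder's inequalities applied to (11) give
$$\|\ddot x_r\|_2\le\frac{4\|Z\|_6^3}{r}=\frac{4\sqrt{d(d+2)(d+4)}}{r}\le\frac{16d^{3/2}}{r},$$
which recovers the estimate of Brosse and Dalalyan (2026). The integrand in (13) thus has $L^2$ norm at most $17d^{3/2}\rho_k$. Use this in place of $8d\sqrt{\rho_k}$ in Appendix A.

For $\delta=\epsilon/\sqrt d$, the new term is at most $\epsilon$ once $K\ge R^2d^2(T/\delta)^{1/a}/\epsilon^2$. Such a $K$ has $\kappa\le1$, because $R^2d^2/\epsilon^2=d(R/\delta)^2\ge1$. ∎

## C The Discussion of Coarse Grids

This appendix supports Remark 1 and is not used in the proof of Theorem 1.

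**Proposition 1.** *Let Assumptions 1–4 hold on the grid (5), with $\kappa>1$. Then (6) holds with $h_1\epsilon_{\rm score}$ added to its right side. The added term can be omitted if $T\delta\le R^2$, but not in general.*

The condition $T\delta\le R^2$ holds for $T=R^{1.5}/\sqrt\epsilon$ and $\delta=\epsilon/\sqrt d$, since then $T\delta=R^{3/2}\delta^{1/2}d^{-1/4}$ and $\delta\le R$.

**Proof.** Compare both $f_K(TZ)$ and $\mathbb EF_K$ with $f_K(0)$. Assumption 4 gives
$$W_2(p,q_0)\le R+\|f_K(TZ)\|_2\le R+\frac{R^3}{T^2}+\frac{2R^2\sqrt d}{T}+\|F_K-F_1\|_2+|\mathbb EF_1|.$$
The true score has mean zero by (1), and $f_0=\mathrm{id}$. Assumptions 2 and 3 therefore give
$$|\mathbb EF_1|\le R+h_1(\epsilon_{\rm cm}+\epsilon_{\rm score}).$$
For $k\ge2$ we always have $t_k/t_{k-1}\le2^a$. Summing (7) with the help of (9) gives
$$\|F_K-F_1\|_2\lesssim\epsilon_{\rm cm}T+\frac{R^2}{\delta}\big(\epsilon_{\rm score}\log(T/\delta)+d\big).$$
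Both $R$ and $R^2\sqrt d/T$ are at most $R^2d/\delta$. Since $\kappa>1$, this is at most the second term of (6), which proves the first claim.

If $T\delta\le R^2$, then $h_1\le T-\delta\le T\log(T/\delta)\le R^2\log(T/\delta)/\delta$. The added term is then absorbed by the third term of (6).

For the last claim, take $d=K=\delta=1$ and $T\ge2$. Let $q_0$ be uniform on $\{0,2\}$, so that $R=2$, and set
$$f_1\equiv T,\qquad s_\phi(x,T)=\frac{2(T-x)}{T^2-1}.$$
Then $S_1\equiv T$, so Assumptions 1, 3 and 4 hold with $\epsilon_{\rm cm}=0$. Assumption 2 holds with $\epsilon_{\rm score}=9$, because
$$T\|s_\phi(X_T,T)\|_2\le\frac{4T}{T-1}\le8,\qquad T\|\nabla\log q_T(X_T)\|_2\le1.$$
The left side of (6) is at least $T-2$, while the right side is $O(T^{1/(2a)}+\log T)$. So (6) fails as $T\to\infty$. ∎

## D Auxiliary Lemma

The following classical fact is part of the setup of [DCA]. We include the usual test-function argument, in the spirit of Liu et al. (2023).

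**Lemma 2.** *Under Assumption 1, equation (2) has a unique smooth solution on $[\delta,T]$, and $x_t\sim q_t$ for every $t$.*

**Proof.** By (1), $v$ is smooth and $|v_t(x)|\le(|x|+R)/t$. It therefore generates a smooth flow of diffeomorphisms $\Phi_{t\to T}$ of $\mathbb R^d$ for $t\in[\delta,T]$.

For $g\in C_c^\infty(\mathbb R^d)$, the functions $g_t=g\circ\Phi_{t\to T}$ are supported in a common compact set and satisfy $\partial_tg_t+\langle v_t,\nabla g_t\rangle=0$. By (1),
$$\frac{\mathrm d}{\mathrm dt}\,\mathbb E\,g_t(X_0+tZ)=\mathbb E\big\langle\nabla g_t(X_t),\,Z-v_t(X_t)\big\rangle=0.$$
Hence $\Phi_{t\to T}(X_t)\sim q_T$, and so $x_t=\Phi_{t\to T}^{-1}(X_T)\sim q_t$. ∎
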